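# Nonlinear Sketched Covariance Testing: The Optimal Tradeoff for Sparse Changes of Fixed Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—In sketched covariance testing, samples from a $p$-dimensional Gaussian are compressed one at a time, and the analyst must decide whether their covariance equals a given matrix $\Sigma_0$. Using linear sketches, Dasarathy, Shah and Baraniuk obtained a sample complexity that grows as the fourth power of the compression ratio. We ask what is possible when each sample may be compressed to $b$ bits in any manner. Suppose that all variances are at most one, that the change in covariance has polylogarithmically many non-zeros per row, and that some entry changes by at least a fixed $\gamma\in(0,1)$. For $\mathrm{polylog}(p)\le b\le p^{1-\varepsilon}$, we prove that the sample complexity, in the worst case over $\Sigma_0$, is**
$$\Theta\Big((p/b)^{\frac{2}{1+\gamma}}(\log p)^{\frac{2+\gamma}{1+\gamma}}\Big).$$
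**The exponent is below two, which no linear sketch can achieve. The lower bound covers randomized and sequentially adaptive compression. For two-sample testing of correlation matrices with bounded spectral norm, we show that the optimal exponent is instead $4/(2+\gamma)$.**

## I. Introduction

Recording every coordinate of every sample is often the most expensive part of a high-dimensional experiment. Dasarathy, Shah and Baraniuk [1] proposed testing a covariance matrix from sketches $AX_1,\dots,AX_n$, where $A$ is an $m\times p$ pooling matrix. They showed that about $(p/m)^4$ samples suffice to detect a sparse change, and called this a *compression-statistics tradeoff*.

In this paper we study how far the exponent can be lowered. A short calculation (Remark 2) shows that linear sketches cannot go below two. This limit looks natural: a changed entry involves two coordinates, and a list of $m$ random coordinates contains both with probability about $(m/p)^2$.

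The limit disappears once the sketch may look at the sample before choosing what to keep. If two standard Gaussians have correlation $\gamma$, they both fall in their top $q$-quantile with probability roughly $q^{2/(1+\gamma)}$, far more than $q^2$. A list of the extreme coordinates therefore tends to contain correlated pairs, even though the encoder does not know which pairs are correlated.

Our main result is that, for a change of fixed size and a budget between $\mathrm{polylog}(p)$ and $p^{1-\varepsilon}$ bits per sample, no encoder improves on this list by more than a constant factor. The proof rests on a distribution-free inequality that limits how much a short message can reveal about all pairs of coordinates at once. We also show that the same rate is achievable for every null covariance with variances at most one, however ill-conditioned, provided the change is sparse enough. The optimal exponent thus depends on the size of the change, and moves from two to one as $\gamma$ moves from zero to one.

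## II. Problem Setup and Main Results

### A. Notation, Setup, and Related Work

For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|_{\rm op}$ is the spectral norm. For a vector, $\|\cdot\|$ is the Euclidean norm. For a scalar random variable, $\|Y\|_r=(\mathbb E|Y|^r)^{1/r}$. Logarithms are natural, $x_+=\max(x,0)$, and $\Delta_{ij}=e_ie_j^T+e_je_i^T$.

We fix $\gamma,\varepsilon\in(0,1)$ throughout. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $\gamma$ and $\varepsilon$. We always take $p$ sufficiently large in terms of these two numbers.

Let $X_1,\dots,X_n$ be i.i.d. $\mathcal N(0,\Sigma)$, let $\Sigma_0$ be known, and put $\Gamma=\Sigma-\Sigma_0$. Both covariance matrices have diagonal entries at most one. As in [1], $\Gamma$ is *$d$-distributed sparse* if each row has at most $d$ non-zeros. We test
$$H_0:\Gamma=0\qquad\text{against}\qquad H_1:\Gamma\text{ is $d$-distributed sparse and }\|\Gamma\|_\infty\ge\gamma. \tag{1}$$

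A *$b$-bit scheme* replaces each $X_\ell$ by a message $M_\ell\in\{0,1\}^b$. The message may depend on $X_\ell$, on earlier messages, on a shared random seed, and on private randomness. The budget applies to every sample, not merely on average. The analyst sees the seed and the messages. The scheme is *non-adaptive* if earlier messages are not used, and it *succeeds* if both error probabilities are at most $1/3$.

The linear sketches of [1] build on [2]. For covariance estimation from random projections, Azizyan, Krishnamurthy and Singh [3] identified an effective sample size of $nm^2/p^2$. The closest lower bounds for general encoders are those of Shamir [4] and Dagan and Shamir [5] on detecting a correlated pair. The first uses a specially constructed non-Gaussian distribution. The Gaussian communication bound of the second assumes a polynomially small correlation and polynomially many samples at each machine. Recent bounds concern memory constraints [6], or parties who hold different coordinates [7]. To our knowledge, the tradeoff for a fixed correlation and a per-sample bit budget has not been determined before.

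Several of our ingredients have earlier sources. Hadar and Shayevitz [8] transmit the index of an extreme observation to estimate a correlation between two parties. The joint tail exponent of the Gaussian is classical in extreme value theory [9], and the same exponent governs the running time of bucketing algorithms for closest pairs [10]. Removing leading eigenvectors before thresholding is familiar from factor models [11]. Our converse follows the practice of averaging the information in one message over many alternatives [4], [12]. Its main inequality is a relative of the Boolean level-two inequality [13], and is proved by symmetrization as in the theory of U-statistics [14].

### B. Choice of the Sketch

Assume $\log p\le b\le p^{1-\varepsilon}$. For $G\sim\mathcal N(0,1)$, define $K$, $q$ and $t$ by
$$K=\Big\lfloor\frac{b}{2\log_2p}\Big\rfloor,\qquad q=\frac{c_0b}{p\log p}=\mathbb P[|G|>t],$$
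where $c_0$ is a small absolute constant chosen in Lemma 4.

**Definition 1** (Exceedance sketch)**.** *The exceedance sketch of $z\in\mathbb R^p$ lists the indices $i$ with $|z_i|>t$, together with the signs of these coordinates. If there are more than $K$ such indices, the list is left empty.*

There are at most $(2p+1)^K\le2^b$ possible lists. Our rates are expressed through
$$N_\rho=(p/b)^{\frac2{1+\rho}}(\log p)^{\frac{2+\rho}{1+\rho}}.$$
Since $q\asymp t^{-1}e^{-t^2/2}$, for $\rho\in\{\gamma,\gamma/2\}$ we have
$$c\log p\le t^2\le3\log p,\qquad t^{-2}e^{-t^2/(1+\rho)}\asymp q^2e^{\rho t^2/(1+\rho)}\asymp 1/N_\rho. \tag{2}$$

### C. Main Results

**Theorem 1** (Converse)**.** *Let $\log p\le b\le p^{1-\varepsilon}$. Every $b$-bit scheme that succeeds for (1) with $\Sigma_0=I$ and $d=1$ uses $n\ge cN_\gamma$ samples.*

**Theorem 2** (Achievability)**.** *Let $d\log^8p\le b\le p^{1-\varepsilon}$. For every $\Sigma_0$ with diagonal entries at most one, some non-adaptive $b$-bit scheme succeeds for (1) with*
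$$n\le C\min\Big\{N_\gamma+\frac pb\,d\log^8p,\ \ N_{\gamma/2}\log p\Big\}. \tag{3}$$
*If also $d\log^7p\le(p/b)^{(1-\gamma)/(1+\gamma)}$, the sample complexity in the worst case over $\Sigma_0$ is therefore $\Theta(N_\gamma)$.*

In the two-sample problem, $n$ samples from each of $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ are sketched one at a time, in any fixed order. Both matrices are unknown, and we test $\Sigma=\Sigma'$ against $\|\Sigma-\Sigma'\|_\infty\ge\gamma$.

**Theorem 3** (Two samples)**.** *Let $2\log^4p\le b\le p^{1-\varepsilon}$. Over matrices with unit diagonal and spectral norm at most $b/\log^4p$, the two-sample complexity of $b$-bit schemes lies between $cN_{\gamma/2}$ and $CN_{\gamma/2}\log p$.*

**Remark 1** (The tradeoff). Take $d$ bounded, $\gamma=1/2$, and a sketch size of about $\sqrt p$. Up to logarithms, the guarantee of [1] is $p^2$ samples, any linear sketch needs $p$, and the optimal $b$-bit scheme uses $p^{2/3}$. The error probability can be reduced to $p^{-c}$, as in [1], by $O(\log p)$ repetitions.

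**Remark 2** (Linear sketches). For comparison, let $A$ have rank at most $m$, and let $\Pi$ project onto its row space. The Kullback–Leibler divergence between the laws of $AX$ under $I$ and under $I+\gamma\Delta_{ij}$ is at most
$$C\|\Pi\Delta_{ij}\Pi\|_F^2\le4C\,\Pi_{ii}\Pi_{jj}.$$
Its average over $i\ne j$ is $O(m^2/p^2)$. By the chain rule and Pinsker's inequality, even adaptively chosen linear sketches need $\Omega((p/m)^2)$ samples. In the range of Theorem 2, $m$ well-chosen bits are thus polynomially more useful than $m$ exact linear measurements.

**Remark 3** (Pooling). The exceedance sketch can be obtained by pooling after thresholding. Apply a sparse binary matrix with $O(K\log p)=O(b)$ rows to the indicator vectors of $\{i:z_i>t\}$ and $\{i:z_i<-t\}$. A suitable matrix determines all $K$-sparse vectors [15], and an all-ones row reveals whether the list is too long.

**Remark 4** (Two-sample testing). The guarantee of [1] is the same for one and two samples. The optimal rates differ polynomially, even for matrices with two non-zeros per row. The reason is that a change from $-\gamma/2$ to $\gamma/2$, at a location unknown to the encoder, never produces a correlation of size $\gamma$.

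**Remark 5** (Scope). For $m\le p^{1-\varepsilon}$, the requirement $m\gtrsim\sqrt{dp}$ of [1] implies the hypothesis of Theorem 2 with $b=m$. Hence (3) gives an exponent below two throughout that range. When $d$ violates the last condition of Theorem 2, we only locate the optimal exponent between $2/(1+\gamma)$ and $4/(2+\gamma)$. We make no claim for $\gamma$ varying with $p$.

## III. Proof of Theorem 1

In part (A) we prove distribution-free bounds on the information in one message. In part (B) we apply them to the Gaussian likelihood ratio, and in part (C) we pass to $n$ messages.

### A. The Information in One Message

Let $\phi(u)=u^2$ for $|u|\le1$ and $\phi(u)=2|u|-1$ otherwise. This function is even and convex, and $\phi(u)/u^2$ is non-increasing in $|u|$. It satisfies
$$\min(|u|,u^2)\le\phi(u)\le2\min(|u|,u^2),\qquad \phi\Big(\sum_{l=1}^ku_l\Big)\le k\sum_{l=1}^k\phi(u_l). \tag{4}$$

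Put $h=\lfloor p/2\rfloor$, and let $U_1,\dots,U_h,V_1,\dots,V_h$ be i.i.d. with an arbitrary law. We write $U,V$ for two independent variables with this law. Let $M$ be any random variable on the same space that takes at most $2^b$ values. For an integrable kernel $F\ge0$, define
$$\bar F(x,y)=F(x,y)-\mathbb EF(x,V)-\mathbb EF(U,y)+\mathbb EF(U,V),$$
$$J(F)=\sum_{i,j\in[h]}\mathbb E\,\phi\big(\mathbb E[\bar F(U_i,V_j)\mid M]\big).$$
We use three bounds on $J$. The first follows from $\phi(u)\le2|u|$:
$$J(F)\le2p^2\,\mathbb EF(U,V). \tag{5}$$
The other two replace one or both factors of $p$ by the message length. We begin with a moment estimate.

**Lemma 1.** *Let $0\le G_{ij}\le\Lambda$, and suppose that $\mathbb EG_{ij}(x,V)\le w_{ij}$ and $\mathbb EG_{ij}(U,y)\le w_{ij}$ for all $x,y$. Put $W=\sum_{ij}w_{ij}$. For $r\ge\log p$ and $\theta\ge1$,*
$$\Big\|\sum_{ij}G_{ij}(U_i,V_j)\Big\|_r\le2e^\theta W+9\Lambda r^2/\theta^2.$$

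*Proof:* By scaling, take $\Lambda=1$. Put $Q_j=\sum_iG_{ij}(U_i,V_j)$, $Q=\sum_jQ_j$ and $w_j=\sum_iw_{ij}$, and fix $z>0$. Conditionally on $V_j$, the Chernoff bound (Lemma 6 in Appendix A) gives $Q_j\le e^\theta w_j+z$ except with probability $e^{-\theta z}$.

Let $Q_j'=\min\{(Q_j-e^\theta w_j)_+,z\}$. Conditionally on all the $U_i$, these variables are independent, lie in $[0,z]$, and have total mean at most $W$. A second application of Lemma 6 gives $\sum_jQ'_j\le e^\theta W+z^2$ except with probability $e^{-\theta z}$. Hence
$$\mathbb P[Q>2e^\theta W+z^2]\le pe^{-\theta z}.$$
Thus $(Q-2e^\theta W)_+^{1/2}$ is stochastically dominated by $(\log p+\xi)/\theta$, where $\xi$ is standard exponential. The claim follows from $\|\log p+\xi\|_{2r}\le3r$. ∎

The next lemma is the main inequality. A second-moment argument would give a bound quadratic in $\Lambda$, and the sharp exponent requires the linear dependence below.

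**Lemma 2.** *Let $b\ge\log p$ and $0\le F\le\Lambda$. Suppose that $\mathbb EF(x,V)\le\beta$ and $\mathbb EF(U,y)\le\beta$ for all $x,y$, where $0<\beta\le1$. Then, with an absolute constant $C$,*
$$J(F)\le\frac{C\Lambda b^2}{\log^2(e/\beta)}.$$

*Proof:* Let $\mathcal A$ be the event that $M$ takes a given value of positive probability, and put $r=\log(p/\mathbb P[\mathcal A])$. Let $u_{ij}=\mathbb E[\bar F(U_i,V_j)\mid\mathcal A]$, and let $a_{ij}$ be $u_{ij}$ clipped to $[-1,1]$. Then
$$S\triangleq\sum_{ij}a_{ij}u_{ij}=\sum_{ij}\min(|u_{ij}|,u_{ij}^2)\ge\sum_{ij}a_{ij}^2.$$
We apply Hölder's inequality, noting that $\mathbb P[\mathcal A]^{-1/r}\le e$. We then symmetrize (Lemma 7), first in the $U_i$ and then in the $V_j$. With $F_{ij}=F(U_i,V_j)$ and independent random signs $\sigma_i,\sigma_j'$, this gives
$$S\le e\Big\|\sum_{ij}a_{ij}\bar F(U_i,V_j)\Big\|_r\le4e\Big\|\sum_{ij}a_{ij}\sigma_i\sigma_j'F_{ij}\Big\|_r. \tag{6}$$
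Split the last sum as $Y_1+Y_2$, where $Y_1$ contains the terms with $|a_{ij}|\le\tau$ and $\tau$ is chosen below.

For $Y_1$, apply Bonami's inequality (Lemma 7) to the signs. Then apply Lemma 1 with $\theta=1$ to the kernels $a_{ij}^2F^2$, which are bounded by $\tau^2\Lambda^2$ and have $W\le\Lambda\beta S$. We obtain
$$\|Y_1\|_r\le r\Big\|\sum_{|a_{ij}|\le\tau}a_{ij}^2F_{ij}^2\Big\|_r^{1/2}\le3r\sqrt{\Lambda\beta S}+3\tau\Lambda r^2. \tag{7}$$
For $Y_2$, discard the signs. Since $\sum_{|a_{ij}|>\tau}|a_{ij}|\le S/\tau$, Lemma 1 gives, for any $\theta\ge1$,
$$\|Y_2\|_r\le2e^\theta\beta S/\tau+9\Lambda r^2/\theta^2. \tag{8}$$

If $\beta>e^{-12}$, take $\tau=1$. Then $Y_2=0$, and (6) and (7) give $S\le C\Lambda r^2$. Otherwise take $\tau=e^{-\theta}=\beta^{1/3}$. The first term of (8) then contributes at most $8e^{-3}S<S/2$ to (6), so $S\le C\Lambda r^2(\beta+\tau+\theta^{-2})$. In both cases
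$$S\le C\Lambda r^2/\log^2(e/\beta).$$

It remains to average over the value of $M$. The values with probability below $2^{-b}e^{-z}$ have total probability at most $e^{-z}$. Hence $\mathbb Er^2\le Cb^2$, and (4) completes the proof. ∎

**Lemma 3.** *Suppose that $0\le F(x,y)\le g(x)$ and $\mathbb EF(x,V)\le\beta$ for all $x,y$, where $0<\beta\le1$. Then, with an absolute constant $C$,*
$$J(F)\le\frac{Cpb\,\mathbb Eg(U)}{\log(e/\beta)}.$$

*Proof:* We first show that a function $0\le f\le\Lambda$ with $\mathbb Ef(V)\le\beta$ satisfies
$$\sum_j\mathbb E\,\phi\big(\mathbb E[f(V_j)\mid M]-\mathbb Ef(V)\big)\le\frac{8\Lambda b}{\log(e/\beta)}. \tag{9}$$
With $\mathcal A$ as before, let $u_j=\mathbb E[f(V_j)\mid\mathcal A]-\mathbb Ef(V)$, and let $a_j$ be its clipped value. Put $S=\sum_ja_ju_j$ and $Y=\sum_ja_j(f(V_j)-\mathbb Ef(V))$. Jensen's inequality and the bound $e^x-1-x\le x^2e^{|x|}/2$ give
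$$\frac{\theta S}\Lambda\le\log\frac1{\mathbb P[\mathcal A]}+\log\mathbb Ee^{\theta Y/\Lambda}\le\log\frac1{\mathbb P[\mathcal A]}+\frac{\theta^2e^\theta\beta S}{2\Lambda}.$$
For $\theta=\frac12\log(e/\beta)$ we have $\theta e^\theta\beta=\theta e^{1-\theta}\le1$. Hence $S\le(2\Lambda/\theta)\log(1/\mathbb P[\mathcal A])$. The entropy of $M$ is at most $b$, so averaging proves (9).

Now put $F_1(x,y)=F(x,y)-\mathbb EF(x,V)$. Let $U_1',\dots,U_h'$ be copies of $U$ independent of everything else. Then
$$\mathbb E[\bar F(U_i,V_j)\mid M]=\mathbb E[F_1(U_i,V_j)\mid M]-\mathbb E[F_1(U_i',V_j)\mid M].$$
By (4), we may treat the two terms separately at the cost of a factor of two. By convexity, each contribution can only increase if we also condition on all the $U_i$ and $U_i'$. Given these variables, the $V_j$ keep their joint law and $M$ still takes at most $2^b$ values. For each $i$, apply (9) with $f=F(U_i,\cdot)$ and $\Lambda=g(U_i)$, and likewise with $U_i'$. Taking expectations and summing over $i$ proves the lemma. ∎

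### B. The Gaussian Likelihood Ratio

Let the $U_i,V_j$ now be standard Gaussian, and let $\rho\in\{\gamma,\gamma/2\}$. The density of a $\rho$-correlated pair relative to an independent pair is
$$L(x,y)=\frac1{\sqrt{1-\rho^2}}\exp\Big(\frac{\rho(x^2+y^2)}{2(1+\rho)}-\frac{\rho(x-y)^2}{2(1-\rho^2)}\Big).$$
Since $\mathbb EL(x,V)=\mathbb EL(U,y)=1$, we have $\bar L=L-1$.

**Proposition 1.** *If $\log p\le b\le p^{1-\varepsilon}$, then $J(L)\le Cp^2/N_\rho$.*

*Proof:* Put $f(x)=\exp\big(\frac{\rho x^2}{2(1+\rho)}\big)$, so that $L(x,y)\le Cf(x)f(y)$. Put $k=b/\log p\asymp pq$. By (2), it suffices to show $J(L)\le Ck^2f(t)^2$.

Let $\alpha=\rho^{1/3}$, and partition the line into
$$D_1=\{|x|\le\alpha t\},\quad D_2=\{\alpha t<|x|\le t\},\quad D_3=\{t<|x|\le t/\alpha\},\quad D_4=\{|x|>t/\alpha\}.$$
Gaussian tail integration and (2) give
$$f(\alpha t)\le p^{-c}f(t),\qquad\mathbb E[f(U);|U|>t]\le Cqf(t),\qquad\mathbb E[f(U);U\in D_4]\le p^{-c}qf(t). \tag{10}$$
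If $|x|\le t/\alpha$, then $|\rho x|\le\alpha^2t$. For such $x$,
$$\mathbb E[L(x,V);|V|>\alpha t]=\mathbb P\big[|\rho x+\sqrt{1-\rho^2}\,G|>\alpha t\big]\le p^{-c}. \tag{11}$$

Let $L_{uv}=L\cdot\mathbb 1_{D_u\times D_v}$. By (4), $J(L)\le16\sum_{u,v}J(L_{uv})$. Exchanging the roles of the $U_i$ and $V_j$ if needed, we may assume $u\ge v$. There are five cases.

- **$(u,v)=(2,2)$.** Use Lemma 2 with $\Lambda=Cf(t)^2$. By (11) we may take $\beta=p^{-c}$, which gives $J(L_{22})\le Ck^2f(t)^2$.
- **$(u,v)=(1,1)$ or $(2,1)$.** Use Lemma 2 with $\beta=1$. By (10) we may take $\Lambda=Cp^{-c}f(t)^2$, which gives the bound $Cp^{-c}b^2f(t)^2$.
- **$(u,v)=(3,2)$.** Use Lemma 3 with $g=Cf(t)f\mathbb 1_{D_3}$ and, by (11), $\beta=p^{-c}$. The bound is $Cpqkf(t)^2$.
- **$(u,v)=(3,1)$, $(4,1)$ or $(4,2)$.** Use Lemma 3 with $\beta=1$ and $g=C(\sup_{D_v}f)f\mathbb 1_{D_u}$. By (10), the bound is $Cp^{-c}\,pq\,bf(t)^2$.
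- **$u,v\ge3$.** By (5) and (10), the bound is $Cp^2q^2f(t)^2$.

Each of these is at most $Ck^2f(t)^2$. ∎

### C. Combining the $n$ Messages

Let $P_0$ be the law of the seed and messages when all samples have covariance $I$. Fix signs $s_1,\dots,s_n$. For $i,j\in[h]$, let $P_{ij}$ be the corresponding law when sample $\ell$ has covariance $I+s_\ell\rho\Delta_{i,h+j}$.

**Proposition 2.** *Let $\log p\le b\le p^{1-\varepsilon}$. If $n\le cN_\rho$ for a small enough $c$, every $b$-bit scheme satisfies $h^{-2}\sum_{ij}\mathrm{TV}(P_0,P_{ij})\le1/10$.*

*Proof:* Identify the first $2h$ coordinates of sample $\ell$ with the $U_i$ and the $s_\ell V_j$. Given the past, the likelihood ratio of $M_\ell$ is
$$1+u_\ell=\mathbb E_0[L(U_i,V_j)\mid\text{seed},M_1,\dots,M_\ell].$$
Put $H_{ij}=\sum_\ell\mathbb E_0\phi(u_\ell)$. Sample $\ell$ is independent of the past, so Proposition 1 applies conditionally on the past. The average of $H_{ij}$ is therefore at most $Cn/N_\rho$.

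Fix a pair and write $H=H_{ij}$. We have $\mathrm{TV}(P_0,P_{ij})=\mathbb E_0\big(1-\prod_\ell(1+u_\ell)\big)_+$. Let $v_\ell=u_\ell\mathbb 1\{|u_\ell|\le1/2\}$. The probability that $v_\ell\ne u_\ell$ for some $\ell$ is at most $4H$. Outside this event,
$$1-\prod_\ell(1+u_\ell)\le-\sum_\ell\log(1+v_\ell)\le\Big|\sum_\ell v_\ell\Big|+\sum_\ell v_\ell^2.$$
Since $\mathbb E_0[u_\ell\mid\text{past}]=0$, we have $|\mathbb E_0[v_\ell\mid\text{past}]|\le2\mathbb E_0[\phi(u_\ell)\mid\text{past}]$. The martingale part of $\sum_\ell v_\ell$ has second moment at most $\sum_\ell\mathbb E_0v_\ell^2\le H$. Hence $\mathbb E_0|\sum_\ell v_\ell|\le\sqrt H+2H$, and
$$\mathrm{TV}(P_0,P_{ij})\le\sqrt{H_{ij}}+7H_{ij}.$$
Averaging over pairs and using the concavity of the square root proves the claim. ∎

Take $\rho=\gamma$ and all $s_\ell=1$. A successful scheme has $\mathrm{TV}(P_0,P_{ij})\ge1/3$ for every pair, so Proposition 2 proves Theorem 1.

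## IV. Proofs of Theorems 2 and 3

In part (A) we show that a correlated pair is rarely lost because the list is too long. In part (B) we reduce a general $\Sigma_0$ to a setting where this estimate applies. Parts (C) and (D) analyze the tests. Throughout, $\eta=1/\log p$, so that $\eta t^2\le3$.

### A. What the Sketch Reports

Call a covariance matrix $R$ *regular* if $|R_{ll}-1|\le2\eta$ for all $l$ and $\|R\|_{\rm op}\le b/\log^4p$. For $i<j$ and $s=\pm1$, say that the sketch of $Z$ *reports* $(i,j,s)$ if its list shows that $Z_i>t$ and $sZ_j>t$. There are at most $p^2$ such triples.

**Lemma 4.** *Let $Z\sim\mathcal N(0,R)$ with $R$ regular. Put $\rho=sR_{ij}$, and let $\pi$ be the probability that $(i,j,s)$ is reported. Then $\pi\le Ce^{-t^2/(1+\rho_+)}$. If $\rho\ge0$, then also $\pi\ge ct^{-2}e^{-t^2/(1+\rho)}$.*

*Proof:* Let $\mathcal B=\{Z_i>t,\ sZ_j>t\}$. Standardizing the two coordinates multiplies the thresholds by $1+O(\eta)$ and changes $\rho$ by $O(\eta)$. Since $\eta t^2\le3$, Lemma 8 gives both bounds for $\mathbb P[\mathcal B]$. As $\pi\le\mathbb P[\mathcal B]$, only the lower bound remains.

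Write $Z=R^{1/2}g$ with $g$ standard Gaussian. Let $g_0$ be the projection of $g$ onto the span of rows $i$ and $j$ of $R^{1/2}$. The event $\mathcal B$ is determined by $g_0$, and $\mathbb P[\|g_0\|>2t]\le e^{-2t^2}$.

Condition on any $g_0$ with $\|g_0\|\le2t$. Each $Z_l$ is then Gaussian with variance at most $1+2\eta$, and the vector $\mu$ of conditional means satisfies $\|\mu\|^2\le4t^2\|R\|_{\rm op}$. The number of indices with $|\mu_l|>1/t$ is therefore at most
$$4t^4\|R\|_{\rm op}\le36b/\log^2p\le K/4.$$
Since $(t-1/t)^2/(1+2\eta)\ge t^2-8$, every other index satisfies $|Z_l|>t$ with conditional probability at most $C_*q$, where $C_*$ is absolute. Choose $c_0=1/(16C_*)$, so that $C_*pq\le K/4$.

The conditional expected number of exceedances is now at most $K/2$. By Markov's inequality, the list is too long with conditional probability at most $1/2$. Hence $\pi\ge\frac12(\mathbb P[\mathcal B]-e^{-2t^2})$, and the subtracted term is negligible compared with $t^{-2}e^{-t^2}$. ∎

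### B. Reduction to a Regular Covariance

**Lemma 5.** *There are a matrix $B$ and a diagonal matrix $\Xi\succeq0$, depending only on $\Sigma_0$ and $d$, such that $R_0=B\Sigma_0B^T+\Xi$ has unit diagonal and the following holds. Under either hypothesis in (1), $R=B\Sigma B^T+\Xi$ satisfies*
$$\|R\|_{\rm op}\le Cd\log^3p,\qquad\|R-R_0-\Gamma\|_\infty\le\eta.$$

*Proof:* Put $\omega=\eta^2/(25d)$. We construct the rows of $B$ in rounds, starting with $S=[p]$. Let $\Pi$ project onto the eigenvectors of the principal submatrix $\Sigma_0[S,S]$ whose eigenvalues exceed $2/\omega$. This submatrix has trace at most $|S|$, so $\operatorname{tr}\Pi\le\omega|S|/2$. At least half of the indices $i\in S$ therefore satisfy $\Pi_{ii}\le\omega$.

For these indices, let row $i$ of $B$ be $(e_i-z_i)^T$, where $z_i=\Pi e_i$ is padded with zeros. Note that $\|z_i\|^2\le\omega$. Remove these indices from $S$ and repeat. There are at most $1+\log_2p$ rounds.

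The diagonal block of $B\Sigma_0B^T$ belonging to one round is a principal submatrix of $(I-\Pi)\Sigma_0[S,S](I-\Pi)\preceq\Sigma_0[S,S]$. Its diagonal entries are thus at most one, and its spectral norm is at most $2/\omega$. The corresponding block of $BB^T$ has norm at most one. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks, so
$$\|B\Sigma_0B^T\|_{\rm op}\le Cd\log^3p,\qquad\|B\|_{\rm op}^2\le C\log p.$$
Choose $\Xi$ to bring the diagonal of $R_0$ up to one.

The entries of $\Gamma$ are at most two in absolute value, so $\|\Gamma\|_{\rm op}\le2d$ and $\|\Gamma e_j\|\le2\sqrt d$. Since $R=R_0+B\Gamma B^T$, the norm bound follows. Finally,
$$\big|(e_i-z_i)^T\Gamma(e_j-z_j)-\Gamma_{ij}\big|\le4\sqrt{\omega d}+2\omega d\le\eta.\qquad∎$$

The encoder replaces each sample $X$ by $Z=BX+\xi$, with independent $\xi\sim\mathcal N(0,\Xi)$. Then $Z\sim\mathcal N(0,R)$. Since $b\ge d\log^8p$, we have $\|R\|_{\rm op}\le b/\log^4p$.

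Some entries of $R$ will be checked directly. Let $\mathcal E$ be a set of pairs $i\le j$ that contains the diagonal. For $(i,j)\in\mathcal E$, a random bit with conditional mean $\frac12(1+\cos(Z_i+Z_j))$ has expectation $\frac12(1+e^{-v/2})$, where
$$v=R_{ii}+R_{jj}+2R_{ij}\in[0,12].$$
This function of $v$ has a Lipschitz inverse on that interval. Divide $\mathcal E$ into groups of at most $b$ pairs, and spend $C\log^3p$ fresh samples on each group. By Hoeffding's inequality, with probability at least $1-1/p$ we obtain every $R_{ij}$, $(i,j)\in\mathcal E$, to within $\eta$.

The *direct check of $\mathcal E$* rejects if one of these estimates differs from $[R_0]_{ij}$ by more than $\eta$. It uses $C(|\mathcal E|/b)\log^3p$ samples and has false alarm probability at most $1/p$. It detects an alternative with probability at least $1-1/p$ unless
$$|R_{ij}-[R_0]_{ij}|\le2\eta\quad\text{for all }(i,j)\in\mathcal E. \tag{12}$$
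If an alternative satisfies (12), then $R$ is regular. Moreover, by Lemma 5, some pair outside $\mathcal E$ has $|R_{ij}-[R_0]_{ij}|\ge\gamma-\eta$.

### C. Analysis under $H_0$ and $H_1$

Take $\mathcal E=\{(i,j):i\le j,\ |[R_0]_{ij}|>\eta\}$. Since $\|R_0\|_F^2\le p\|R_0\|_{\rm op}$, we have $|\mathcal E|\le Cpd\log^5p$. The direct check therefore costs $C(p/b)d\log^8p$ samples.

Next take exceedance sketches of $n_1=\lceil C_1N_\gamma\rceil$ further samples. Reject if the direct check rejects, or if some triple $(i,j,s)$ with $(i,j)\notin\mathcal E$ is reported at least $k_0$ times. We now choose the constants $k_0$ and $C_1$, in that order.

*Under $H_0$.* By Lemma 4 and (2), each such triple satisfies
$$n_1\pi\le CC_1t^2e^{-\gamma t^2/(1+\gamma)}\le p^{-c_1}$$
for large $p$, where $c_1>0$ does not depend on $C_1$. The triple is reported at least $k_0$ times with probability at most $(n_1\pi)^{k_0}$. Taking $k_0=\lceil3/c_1\rceil$ and including the direct check, the false alarm probability is at most $2/p$.

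*Under $H_1$.* We may assume (12). Some triple with $(i,j)\notin\mathcal E$ then has $sR_{ij}\ge\gamma-2\eta$. By Lemma 4 and (2), its number of reports is binomial with mean at least $cC_1$. For a large enough constant $C_1$, Chebyshev's inequality shows that this number reaches $k_0$ with probability at least $3/4$.

This proves the first bound in (3). The last statement of Theorem 2 follows from Theorem 1 and $N_\gamma\ge(p/b)^{2/(1+\gamma)}\log p$.

### D. Comparing Two Populations

**Proposition 3.** *Let $R,R'$ be unknown regular matrices. Exceedance sketches of $CN_{\gamma/2}\log p$ samples from each population suffice to test $R=R'$ against $\max_{i<j}|R_{ij}-R'_{ij}|\ge\gamma-\eta$, with error probability at most $4/p$.*

*Proof:* For a triple, let $T,T'$ be its numbers of reports in the two populations, and let $\pi,\pi'$ be the reporting probabilities. Put $z=3\log p$. Reject if some triple has $T>6T'+7z$ or $T'>6T+7z$.

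By Lemma 6 and a union bound, with probability at least $1-4/p$ every triple satisfies
$$n\pi/2-z\le T\le3n\pi+z,$$
together with the same bounds for $T'$ and $\pi'$. We work on this event. If $R=R'$, the test does not reject.

Under the alternative, take a pair with $|R_{ij}-R_{ij}'|\ge\gamma-\eta$. Choose $s$, and exchange the populations if necessary, so that $\rho=sR_{ij}$ and $\rho'=sR'_{ij}$ satisfy $\rho\ge|\rho'|$. Then both $\rho$ and $\rho-\rho'_+$ are at least $(\gamma-\eta)/2$. Lemma 4 and (2) give
$$\pi\ge c/N_{\gamma/2},\qquad\pi'/\pi\le Ct^2e^{-\gamma t^2/10}\le1/72.$$
Hence $T-6T'\ge n\pi/4-7z$. This exceeds $7z$ once $n\ge CN_{\gamma/2}\log p$. ∎

Proposition 3 gives the upper bound of Theorem 3. It also gives the second bound in (3). For this, run the direct check on the diagonal alone, at a cost of $C(p/b)\log^3p\le N_{\gamma/2}$ samples. Then apply Proposition 3 to sketches of $Z$ and to sketches that the analyst simulates from $\mathcal N(0,R_0)$. Its hypotheses hold under $H_0$ and for every alternative that satisfies (12). This completes the proof of Theorem 2.

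For the lower bound of Theorem 3, put $\Sigma_{ij}^\pm=I\pm\frac\gamma2\Delta_{i,h+j}$. These matrices have unit diagonal and spectral norm below two. The pair $(\Sigma^+_{ij},\Sigma^+_{ij})$ is a null instance, and $(\Sigma^+_{ij},\Sigma^-_{ij})$ is an alternative. Suppose $n\le cN_{\gamma/2}$ with $c$ small, and apply Proposition 2 to each of the two sign patterns, with $2n$ samples and $\rho=\gamma/2$. By the triangle inequality through $P_0$, the two instances are within total variation $1/5$ for some $(i,j)$. The scheme therefore cannot succeed, which proves Theorem 3.

## Appendix A: Auxiliary Results

**Lemma 6** (Chernoff bounds)**.** *Let $Q$ be a sum of independent variables in $[0,\zeta]$, with $\mathbb EQ\le w$. For $z>0$ and $\theta\ge1$,*
$$\mathbb P[Q>e^\theta w+\zeta z]\le e^{-\theta z},\qquad\mathbb P[Q<\mathbb EQ/2-\zeta z]\le e^{-z}.$$

*Proof:* By convexity, $\mathbb Ee^{\lambda Q/\zeta}\le\exp((e^\lambda-1)\mathbb EQ/\zeta)$ for every real $\lambda$. Apply Markov's inequality with $\lambda=\theta$ and with $\lambda=-1$. ∎

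**Lemma 7** (Symmetrization [16, Ch. 6] and Bonami's inequality [13, Ch. 9])**.** *Let $r\ge2$, let the $Y_i$ be independent with finite $r$-th moments, and let $\sigma_i,\sigma_j'$ be independent uniform signs, independent of the $Y_i$. For real numbers $a_{ij}$,*
$$\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|_r\le2\Big\|\sum_i\sigma_iY_i\Big\|_r,\qquad\Big\|\sum_{ij}a_{ij}\sigma_i\sigma_j'\Big\|_r\le(r-1)\Big(\sum_{ij}a_{ij}^2\Big)^{1/2}.$$

**Lemma 8** (Joint Gaussian tails)**.** *Let $G_1,G_2$ be jointly Gaussian, each standard, with correlation $\rho$, and let $x\ge1$. Then $\mathbb P[G_1>x,G_2>x]\le e^{-x^2/(1+\rho_+)}$. If $\rho\ge0$, this probability is at least $cx^{-2}e^{-x^2/(1+\rho)}$ for an absolute constant $c$.*

*Proof:* The variables $G_\pm=(G_1\pm G_2)/2$ are independent, with variances $(1\pm\rho)/2$. The event implies $G_+>x$, which gives the upper bound. It contains the event $\{G_+>x+1/x,\ |G_-|\le1/x\}$. For $\rho\ge0$, these two independent conditions have probabilities at least $cx^{-1}e^{-x^2/(1+\rho)}$ and $c/x$, respectively. ∎
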